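# The Optimal Convergence Rate of Adaptive Discretization for Probabilistic Safety Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

The safety of a continuous path under a Gaussian process cost function is computed from finitely many points of the path. Zimmer et al. (2020) choose these points adaptively. For piecewise continuously differentiable paths and the Gaussian kernel, they bound the risk remaining after $m$ points by $O(m^{-1/(1+\kappa)})$ for every $\kappa>0$, provided that equidistant points are mixed in. In this paper, we determine the exact worst-case rate. In input dimension $d\ge2$, their algorithm, with no points mixed in, has remaining risk
$$O\big(m^{-2-1/(2^{d-1}-1)}\big)$$
on every path of finite length. It also approximates the probability that the entire path is safe with error $O(m^{-1-1/(2^{d-1}-1)})$. We prove that no rule for placing the points can improve either rate, even for continuously differentiable paths.

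## 1 Introduction

Robot motion planning and dynamic design of experiments both require deciding whether a continuous candidate path is safe. If safety is modeled by a Gaussian process (GP), the decision rests on the probability that the GP is positive at $m$ points of the path. Computing this probability becomes expensive as $m$ grows, so one wants to know how many points a given accuracy requires.

[Zimmer et al., 2020] repeatedly add the point that is most likely to reveal a violation missed so far. They stop when this likelihood, the *remaining risk* $R_m$, falls below a tolerance $\epsilon$. Their main result (Theorem 3 there) is $R_m=O(m^{-1/(1+\kappa)})$ for every $\kappa>0$. It needs the gaps between the points to shrink, which they enforce by interleaving equidistant points. It gives no bound on the error $\Delta_m$ in the safety probability of the continuous path.

In this paper, we settle the worst-case rate of both quantities. Put
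$$\alpha=1+\frac1{2^{d-1}-1}.\tag{1}$$
We show that the purely adaptive algorithm satisfies $R_m=O(m^{-1-\alpha})$ and $\Delta_m=O(m^{-\alpha})$, and that both exponents are optimal among all discretizations.

| | Remaining risk $R_m$ | Path error $\Delta_m$ | Points until $R_m<\epsilon$ |
|---|---|---|---|
| [Zimmer et al., 2020] | $m^{-1/(1+\kappa)}$ | no bound | $\epsilon^{-1-\kappa}$ |
| This paper, $d=2$ | $m^{-3}$ | $m^{-2}$ | $\epsilon^{-1/3}$ |
| This paper, $d=3$ | $m^{-7/3}$ | $m^{-4/3}$ | $\epsilon^{-3/7}$ |
| This paper, $d=4$ | $m^{-15/7}$ | $m^{-8/7}$ | $\epsilon^{-7/15}$ |

Section 2 discusses earlier work. Sections 3 and 4 set up the model and the algorithm. Section 5 states the upper and lower bounds. Section 6 treats the smoother paths that arise in roadmap planning, and Section 7 concludes. All proofs are in the Appendix.

## 2 Related Work

The closest work is [Zimmer et al., 2020], from which we take the problem and the algorithm. That algorithm refines the equidistant evaluation of [Zimmer et al., 2018]. The later work of [Tebbe et al., 2024] reduces the Monte Carlo effort on a given discretization and does not give a rate in the number of points. We know of no earlier improvement of the rate of [Zimmer et al., 2020].

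Discretization errors for extremes of Gaussian processes have been studied for smooth fields on regular grids [Azaïs and Chassan, 2020], for high thresholds [Li and Liu, 2015], and for Brownian motion on threshold-dependent grids [Bisewski et al., 2018]. These works analyze prescribed designs. In our problem the design is chosen greedily, and the difficulty comes from the geometry of the path, whose curvature is not controlled.

Our analysis of the greedy rule uses the coverage inequality of [Nemhauser et al., 1978] and a recursion familiar from greedy approximation [DeVore and Temlyakov, 1996]. This step is standard. The main work is to determine how good the best discretization is.

For that step we borrow from polytope approximation. Selecting points by projecting onto a convex body from outside goes back to [Dudley, 1974] and [Bronshteyn and Ivanov, 1975]. The principle that a small cap corresponds to a large cap of the dual body is central in [Arya et al., 2023]. We also use the standard lifting to a paraboloid. For accuracy $\delta$, the classical bound for convex bodies is $\delta^{-(d-1)/2}$ points, while spacing by arc length needs $\delta^{-1}$. By sampling at $d$ different distances from the path, we obtain $\delta^{-(1-2^{1-d})}$ for the average error. For $d\ge3$ this is smaller than both.

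## 3 Safety Cost Functions Learned with GPs

Let $d\ge2$, and let $X\subset\mathbb R^d$ be a closed ball around the origin that contains the paths under consideration. A point $x$ is safe if $g(x)>0$. As in [Zimmer et al., 2020], $g$ is the posterior of a centered GP with Gaussian kernel
$$k(x,y)=\lambda_g^2\exp\big(-\tfrac12|\Lambda_g(x-y)|^2\big),$$
where $\lambda_g>0$ and $\Lambda_g$ is invertible. Given observations $Z_n=(\zeta_1,\dots,\zeta_n)$ at inputs $y_1,\dots,y_n$ with noise variance $\lambda^2$, its mean and covariance are
$$\mu(x)=k_n(x)^T(K_n+\lambda^2I)^{-1}Z_n,\qquad \Sigma(x,y)=k(x,y)-k_n(x)^T(K_n+\lambda^2I)^{-1}k_n(y).$$
Here $k_n(x)=(k(y_i,x))_i$ and $K_n=(k(y_i,y_j))_{i,j}$.

For $F\in C^2(X)$, let $\|F\|$ be the maximum over $X$ of $|F|$, $|\nabla F|$ and the operator norm of $\nabla^2F$. We need only one property of $g$.

**Condition (A).** There is a continuous function $\omega>0$ on $X$ such that $g=\omega G$ in distribution, where
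$$G(x)=F(x)+\eta_0+\langle\eta,x\rangle .$$
Here $(\eta_0,\eta)$ is a standard Gaussian vector in $\mathbb R^{1+d}$, and $F$ is an independent random element of $C^2(X)$ with $E\|F\|^{d+1}<\infty$.

**Lemma 1.** *If $\lambda>0$, the posterior satisfies (A) for every data set.*

Thus (A) is no restriction for noisy observations. Remark 1 covers the case $\lambda=0$.

## 4 Adaptive Discretization of a Continuous Path

### 4.1 Problem Statement

A path is a continuous map $h:T\to X$ of finite length on a compact interval $T$. This includes the piecewise continuously differentiable paths of [Zimmer et al., 2020]. Write $\Gamma=h(T)$. A *design* is a finite set $S\subset\Gamma$. Its safety level $\xi(S)=P(\min_Sg>0)$ approximates $\xi_\infty=P(\min_\Gamma g>0)$.

**Definition 1.** *The remaining risk and the path error of a design $S$ are*
$$R(S)=\max_{x\in\Gamma}P\big(g(x)\le0<\min_Sg\big),\qquad \Delta(S)=\xi(S)-\xi_\infty=P\big(\min_\Gamma g\le0<\min_Sg\big).$$

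The maximum exists because the probability is upper semicontinuous in $x$, by Fatou's lemma. In the notation of [Zimmer et al., 2020], $R(S)=\max_tP(z_t\le0\mid z_1>0,\dots,z_m>0)\cdot\xi_m$.

### 4.2 The Algorithm

We allow the optimization in each step to be inexact by a fixed factor $\beta\in(0,1]$. The original algorithm has $\beta=1$.

**Algorithm 1** [Zimmer et al., 2020].

1. Let $S_2$ consist of the end points of the path, and set $m=2$.
2. If $R(S_m)<\epsilon$, return $\xi(S_m)$.
3. Choose $x_{m+1}\in\Gamma$ with $P(g(x_{m+1})\le0<\min_{S_m}g)\ge\beta R(S_m)$.
4. Set $S_{m+1}=S_m\cup\{x_{m+1}\}$, increase $m$ by one, and go to Step 2.

We write $R_m=R(S_m)$ and $\Delta_m=\Delta(S_m)$. Statements about all $m$ refer to the sequence obtained by skipping Step 2.

## 5 Theoretical Results

We first reduce the analysis of the algorithm to the existence of good designs. We then construct such designs, deduce the rate, and show that it is optimal.

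### 5.1 The algorithm inherits the rate of the best designs

**Theorem 1.** *Let $g$ have continuous sample paths and let $A,p>0$. Suppose that for every $j\ge1$ some design with at most $j$ points has path error at most $Aj^{-p}$. Then every design $S$ satisfies*
$$\Delta(S)\le(A+2)\,R(S)^{p/(1+p)}.\tag{2}$$
*Moreover, Algorithm 1 satisfies $\Delta_m\le Cm^{-p}$ and $R_m\le Cm^{-1-p}$, where $C$ depends only on $A$, $p$ and $\beta$.*

The good designs are used only for comparison. The algorithm does not need to know them.

### 5.2 A construction of good designs

Spacing $m$ points by arc length gives $p=1$. The next theorem shows that a larger exponent is always available.

**Theorem 2.** *Assume (A), and let the path have length at most $L$. For every $m\ge1$ there is a design $S$ with at most $m$ points and*
$$\Delta(S)\le C\,E(1+\|F\|)^{d+1}\;m^{-\alpha},$$
*where $\alpha$ is given by (1) and $C$ depends only on $d$ and $L$.*

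The idea is as follows. A violation is missed only if the design has no point at which $G$ is close to its minimum on $\Gamma$. Consider the slopes for which the minimizer stays optimal up to an error $\delta$. In directions where this set of slopes is wide, a random slope is likely to find a good point. In directions where it is narrow, the convex hull of the path is nearly flat, and a random location is likely to find one. To handle $k$ narrow directions, we sample at distance about $\delta^{1-2^{-k}}$ from the path. One of the choices $k=0,\dots,d-1$ always succeeds with probability at least of order $\delta^{1/\alpha}$.

### 5.3 The convergence rate

Theorems 1 and 2 together give our main result.

**Theorem 3.** *Let $g$ be the posterior of Section 3 with $\lambda>0$, or any field satisfying (A). On every path in $X$ of length at most $L$, Algorithm 1 satisfies*
$$R_m\le C\,m^{-2-\frac1{2^{d-1}-1}},\qquad \Delta_m\le C\,m^{-1-\frac1{2^{d-1}-1}}\qquad(m\ge2).$$
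*The constant depends only on $d$, $L$, $\beta$ and $E(1+\|F\|)^{d+1}$.*

By (2), the stopping rule also controls the safety of the whole path.

**Corollary 1.** *In the setting of Theorem 3, let $0<\epsilon<1$. Algorithm 1 stops after $O(\epsilon^{-1/(1+\alpha)})$ points, and its output exceeds $\xi_\infty$ by at most $O(\epsilon^{\alpha/(1+\alpha)})$.*

**Remark 1.** The rates in Theorems 2 and 3 and Corollary 1 also hold for noise-free observations at distinct inputs. The constants may then depend on the path itself (Appendix A.5). So the non-degeneracy hypothesis of [Zimmer et al., 2020, Assumption 1] is not needed in either case.

**Remark 2.** The rates persist if arbitrary points are interleaved, as long as at least every second point is chosen by Step 3. This covers the mixed scheme of [Zimmer et al., 2020].

### 5.4 A matching lower bound

The lower bound holds for every posterior with $\lambda>0$ and for all designs, however they are computed.

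**Theorem 4.** *Assume (A) and let $L>0$.*

*(a) There is $c>0$ such that, for every $m\ge1$, some polygonal path in $X$ of length at most $L$ satisfies*
$$R(S)\ge c\,m^{-1-\alpha}\quad\text{and}\quad\Delta(S)\ge c\,m^{-\alpha}\qquad\text{for all designs with }|S|\le m .$$

*(b) For every positive sequence $\phi_m\to0$, there is a single continuously differentiable path in $X$ of length at most $L$ such that, for infinitely many $m$,*
$$R(S)\ge\phi_m\,m^{-1-\alpha}\quad\text{and}\quad\Delta(S)\ge\phi_m\,m^{-\alpha}\qquad\text{for all designs with }|S|\le m .$$

Part (a) shows that Theorem 3 is sharp up to the constant. Part (b) shows that no faster rate holds for all continuously differentiable paths, even if the constant may depend on the path.

## 6 Paths from Probabilistic Roadmaps

The roadmap planner of [Zimmer et al., 2020] produces linear splines. The polygons in Theorem 4(a) have a number of vertices that grows with $m$. For a fixed spline, the algorithm attains the planar rate in every dimension, whereas equidistant points can be two powers of $m$ slower.

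**Theorem 5.** *Assume (A).*

*(a) If $h$ is continuous and piecewise $C^2$ with finitely many pieces, then Algorithm 1 satisfies $R_m=O(m^{-3})$ and $\Delta_m=O(m^{-2})$.*

*(b) There are a linear spline with two pieces and a constant $c>0$ such that the equidistant design with $m$ points has remaining risk at least $c/m$ for every even $m$.*

By part (b), no argument that uses only a mesh size of order $1/m$ can give an exponent above one.

## 7 Conclusion

On paths of finite length in $\mathbb R^d$, the remaining risk of adaptive discretization decays with worst-case exponent exactly $2+1/(2^{d-1}-1)$. No other placement of points has a better worst-case exponent. The stopping rule also bounds the error in the safety probability of the continuous path. We have not optimized the constants, which depend on the dimension and the posterior. Numerical error in the choice of points is covered only through the factor $\beta$.

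## Appendix A: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Put $\gamma=1/\alpha=1-2^{1-d}$. For $\delta\in(0,1]$, both the upper and the lower bound use the scales $s_k=\delta^{1-2^{-k}}$, $k=0,\dots,d-1$. They are nonincreasing in $k$ and satisfy
$$s_0=1,\qquad s_1=\sqrt\delta,\qquad s_{d-1}=\delta^\gamma,\qquad \frac{\delta}{s_k}=\frac{s_k}{s_{k-1}}\quad(k\ge1).\tag{3}$$

A curve of length at most $L$ in $\mathbb R^D$ is covered by at most $L/r+2$ balls of radius $r$. Hence
$$\text{its $r$-neighborhood has volume at most }C_D(L+r)\,r^{D-1}.\tag{4}$$

### A.1 Proof of Lemma 1

For kernels, write $k_1\succeq k_2$ if $k_1-k_2$ is positive semidefinite. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\Phi:\mathcal H\to\mathbb R^n$ be evaluation at the inputs. Then $\Phi\Phi^*=K_n$, and the Woodbury identity gives
$$\Sigma(x,y)=\big\langle k(x,\cdot),(I+\lambda^{-2}\Phi^*\Phi)^{-1}k(y,\cdot)\big\rangle_{\mathcal H}.$$
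Therefore $\Sigma\succeq(1+\lambda^{-2}\|K_n\|_{\rm op})^{-1}k$.

With $\psi(x)=\exp(-|\Lambda_gx|^2/2)$ we have
$$k(x,y)=\lambda_g^2\,\psi(x)\psi(y)\sum_{j\ge0}\frac{\langle\Lambda_gx,\Lambda_gy\rangle^j}{j!}.\tag{5}$$
Every term is positive semidefinite. Keeping the first two terms and using that $\Lambda_g$ is invertible, we obtain $\Sigma\succeq\omega(x)\omega(y)(1+\langle x,y\rangle)$ for $\omega=c\psi$ with $c$ small.

Let $F$ be a Gaussian field, independent of $(\eta_0,\eta)$, with mean $\mu/\omega$ and covariance
$$\frac{\Sigma(x,y)}{\omega(x)\omega(y)}-1-\langle x,y\rangle .$$
Then $\omega G$ has the law of $g$. The mean and covariance of $F$ are smooth on $\mathbb R^d$. So $F$ has a smooth version, and $\|F\|$ has all moments by the Borell–TIS inequality [Adler and Taylor, 2007, Sections 1.4 and 2.1]. ∎

### A.2 Proof of Theorem 1 and Remark 2

Let $S$ and $S'$ be designs. On the event $\{\min_\Gamma g\le0<\min_Sg\}$, either $g>0$ on $S'$, or $g(x)\le0$ for some $x\in S'$. Hence
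$$\Delta(S)\le\Delta(S')+|S'|\,R(S).$$
It follows that $\Delta(S)\le Aj^{-p}+jR(S)$ for all $j\ge1$. If $R(S)>0$, the choice $j=\lceil R(S)^{-1/(1+p)}\rceil$ gives (2). If $R(S)=0$, let $j\to\infty$.

Step 3 and (2) give
$$\Delta_m-\Delta_{m+1}\ge\beta R_m\ge b\,\Delta_m^{1+1/p},\qquad b=\beta(A+2)^{-1-1/p}.$$
As long as $\Delta_{m+1}>0$, convexity of $s\mapsto s^{-1/p}$ yields
$$\Delta_{m+1}^{-1/p}\ge\Delta_m^{-1/p}+\tfrac1p\Delta_m^{-1-1/p}(\Delta_m-\Delta_{m+1})\ge\Delta_m^{-1/p}+\tfrac bp .$$
Since $\Delta_2\le1$, we get $\Delta_m\le(1+b(m-2)/p)^{-p}\le Cm^{-p}$.

The sequence $R_m$ is nonincreasing. For $m\ge4$ and $l=\lfloor m/2\rfloor$,
$$\beta(m-l)R_m\le\sum_{i=l}^{m-1}(\Delta_i-\Delta_{i+1})\le\Delta_l .$$
This gives $R_m\le Cm^{-1-p}$. For $m<4$ use $R_m\le1$.

Adding an arbitrary point increases neither $R$ nor $\Delta$. Counting only the adaptive steps in the two estimates therefore proves Remark 2. ∎

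### A.3 Sampling near-minimizers on a curve

Every random set constructed below takes finitely many values.

Let $K\subset\mathbb R^d$ be a curve of length at most $1$. Call a function
$$Q(y)=\langle v,y-x\rangle+|y-x|^2$$
*admissible* for $K$ if $x\in K$, $\frac12\le|v|\le1$, and $Q\ge0$ on $K$. Note that $Q\le2$ on $K$. In this subsection, constants depend only on $d$.

**Lemma 2.** *For every $\delta\in(0,1]$ there is a random nonempty set $Y\subset K$ with $|Y|\le d+2$ such that every admissible $Q$ satisfies*
$$P\big(\min_YQ\le19\delta\big)\ge c\,\delta^\gamma .$$

*Proof.* **Step 1: the random set.** Translate so that $0\in K$. Then $K$ lies in the unit ball. Put $D=d+1$ and $\hat y=(y,|y|^2)\in\mathbb R^D$. The lifted curve $\hat K$ has length at most $\sqrt5$. Let $\Pi$ be its convex hull, and let $\Pi_\delta$ be the closed $\delta$-neighborhood of $\Pi$, which is also convex.

Fix a finite $\delta$-net of $\Pi$ consisting of points of $\Pi$. By Carathéodory's theorem, each net point $p$ lies in the convex hull of the lifts of a set $Y_p\subset K$ with at most $d+2$ points. Generate $Y$ as follows.

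- Draw $k$ uniformly from $\{0,\dots,d-1\}$.
- Draw $z$ uniformly from the $5s_k$-neighborhood of $\hat K$.
- Let $z'$ be the point of $\Pi_\delta$ nearest to $z$.
- Let $p$ be the net point nearest to $z'$, with ties broken in a fixed order, and put $Y=Y_p$.

Then $|p-z'|\le2\delta$. By (4), the neighborhood from which $z$ is drawn has volume at most $Cs_k^{D-1}$.

**Step 2: the set of nearly supporting slopes.** Fix an admissible $Q$ and define the convex body
$$W=\{w\in\mathbb R^D:\ |w|\le4,\ \ \langle w,q-\hat x\rangle\ge-\delta\ \text{ for all }q\in\Pi\}.$$
It contains a neighborhood of $0$. Let $w_0=(-2x,1)$ and $w_1=(v-2x,1)$. Then
$$\langle w_0,\hat y-\hat x\rangle=|y-x|^2,\qquad\langle w_1,\hat y-\hat x\rangle=Q(y).$$
Both vectors have norm at most $\sqrt{10}$, so $w_0,w_1\in W$. The triangle with vertices $0,w_0,w_1$ has base $|w_1-w_0|=|v|\ge\frac12$ and height at least $1$. Its area is therefore at least $\frac14$.

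By John's theorem [John, 1948], there are a point $\bar w$ and an ellipsoid $\mathcal E$ centered at $0$ with
$$\bar w+\mathcal E\subset W\subset\bar w+D\mathcal E.$$
Since $0\in W$, this implies $W\subset2D\mathcal E$. Let $\sigma_1\le\dots\le\sigma_{d+1}$ be the semi-axes of $\mathcal E$. A planar subset of $\bar w+D\mathcal E$ has area at most $\pi D^2\sigma_d\sigma_{d+1}$. The triangle thus gives $\sigma_d\sigma_{d+1}\ge c$.

Let $k$ be the largest index in $\{1,\dots,d-1\}$ with $\sigma_k\le\delta/s_k$, and let $k=0$ if there is none. By (3), $\sigma_j>s_j/s_{j-1}$ for $k<j\le d-1$. The product telescopes, so
$$\prod_{j=k+1}^{D}\sigma_j\ \ge\ c\,\frac{s_{d-1}}{s_k}\ =\ c\,\frac{\delta^\gamma}{s_k}.\tag{6}$$

**Step 3: narrow directions of $W$ are flat directions of $\Pi$.** Let $V$ be the span of the first $k$ axes of $\mathcal E$, and put $B=\{a\in V:|a|\le s_k/(2D)\}$. For $k=0$ this means $B=\{0\}$. From $W\subset2D\mathcal E$ and the choice of $k$,
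$$|\langle a,w\rangle|\le\delta\qquad(a\in B,\ w\in W).\tag{7}$$

We claim that $\hat x+B\subset\Pi_\delta$. Suppose that $a\in B$ and that $\hat x+a$ has distance $r>0$ from $\Pi$. Let $\nu$ be the unit vector pointing from $\hat x+a$ to its nearest point in $\Pi$. That point minimizes $\langle\nu,\cdot\rangle$ on $\Pi$, so
$$\tau:=-\min_{q\in\Pi}\langle\nu,q-\hat x\rangle\ge0\qquad\text{satisfies}\qquad\tau+r=-\langle\nu,a\rangle .$$
If $\tau>\delta$, then $(\delta/\tau)\nu\in W$, and (7) gives $\tau+r\le\tau$, which is impossible. So $\tau\le\delta$. Then $\nu\in W$, and (7) gives $r\le\delta$. This proves the claim.

**Step 4: successful samples.** Let
$$U=\Big\{\hat x+a-s_kw:\ a\in B,\ \ w=\tfrac12(w_1+w'),\ \ w'\in W\Big\}.$$
Take $z\in U$, written in this form, and note that $w\in W$. Since $\hat x+a\in\Pi_\delta$, the nearest point $z'$ satisfies
$$|z'-\hat x-a+s_kw|^2\le s_k^2|w|^2.$$
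Expanding the square and using (7) gives $\langle w,z'-\hat x\rangle\le\langle w,a\rangle\le\delta$. As $|w|\le4$ and $|p-z'|\le2\delta$, we get $\langle w,p-\hat x\rangle\le9\delta$. Because $w'\in W$ and $p\in\Pi$,
$$\langle w_1,p-\hat x\rangle=2\langle w,p-\hat x\rangle-\langle w',p-\hat x\rangle\le19\delta .$$
The left side is a convex combination of the values of $Q$ on $Y_p$. Hence $\min_YQ\le19\delta$ whenever $z\in U$.

**Step 5: their probability.** The set $U$ lies within distance $5s_k$ of $\hat x$. It contains a translate of the orthogonal product $B+\frac{s_k}2(\mathcal E\cap V^\perp)$. By (6),
$$\operatorname{vol}(U)\ge c\,s_k^D\prod_{j>k}\sigma_j\ge c\,s_k^{D-1}\delta^\gamma .$$
Step 1 draws this value of $k$ with probability $1/d$. Given that it does, $z\in U$ with probability at least $c\delta^\gamma$. ∎

**Lemma 3.** *For every real $N\ge1$ there is a random nonempty set $Y\subset K$ with $|Y|\le CN$ such that $E\min_YQ\le CN^{-\alpha}$ for every admissible $Q$.*

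*Proof.* Put $\delta_j=2^jN^{-\alpha}$, and let $J\ge0$ be the largest index with $\delta_J\le1$. For each $j=0,\dots,J$, take $\lceil2^{-j\gamma/2}N\rceil$ independent copies of the set in Lemma 2 with $\delta=\delta_j$. Let $Y$ be the union of all these sets. Since $2^{j\gamma}\le N$, each number being rounded is at least $1$. Hence $|Y|\le CN$.

We have $\delta_j^\gamma=2^{j\gamma}/N$, so
$$P\big(\min_YQ>19\delta_j\big)\le\exp(-c\,2^{j\gamma/2}).$$
Also $Q\le2<19\delta_J$ on $K$. Therefore
$$E\min_YQ\le19\delta_0+\sum_{j<J}19\delta_{j+1}\exp(-c\,2^{j\gamma/2})\le C\delta_0 .\qquad∎$$

### A.4 Proof of Theorems 2 and 3

For a function $f$ and a design $S$, put $\operatorname{err}_S(f)=\min_Sf-\min_\Gamma f$. In this subsection, constants depend only on $d$ and $L$.

**Lemma 4.** *For every $m\ge1$ there is a random design $S$ with $|S|\le Cm$ such that, for every deterministic $F\in C^2(X)$ and every $u>0$ with $u\ge\|F\|$,*
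$$E\int_{|\theta|\le u}\operatorname{err}_S\big(F+\langle\theta,\cdot\rangle\big)\,d\theta\le Cu^{d+1}m^{-\alpha}.$$

*Proof.* Start with a $1/m$-net of $\Gamma$ that has at most $Cm$ points. For each $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge m^{-4/5}$, cut the path into at most $L/\rho+1$ arcs of length at most $\rho$. Dilate each arc by $1/\rho$, apply Lemma 3 with $N=m\rho^{5/4}\ge1$, and scale the resulting points back. Let $S$ be the union of the net and all these points. Then
$$|S|\le Cm+Cm\sum_\rho\rho^{1/4}\le Cm .$$

By homogeneity we may assume $u=\frac12$. Fix $|\theta|\le\frac12$, put $f=F+\langle\theta,\cdot\rangle$, and let $x$ minimize $f$ on $\Gamma$. Then $|\nabla f(x)|\le1$, and Taylor's formula on the convex set $X$ gives
$$0\le f(y)-f(x)\le\langle\nabla f(x),y-x\rangle+|y-x|^2\qquad(y\in\Gamma).\tag{8}$$
Suppose $\nabla f(x)\ne0$, and choose a dyadic $\rho\le1$ with $\rho/2\le|\nabla f(x)|\le\rho$.

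If $\rho\ge m^{-4/5}$, take an arc of scale $\rho$ that contains $x$. The right side of (8) equals $\rho^2Q(y/\rho)$, where $Q$ has base point $x/\rho$ and slope $v=\nabla f(x)/\rho$. By (8), $Q$ is admissible for the dilated arc. Since $\alpha\le2$, Lemma 3 gives
$$E\operatorname{err}_S(f)\le C\rho^2(m\rho^{5/4})^{-\alpha}\le Cm^{-\alpha}\rho^{-1/2}.$$

If $\rho<m^{-4/5}$, then $\rho^{3/2}\le1/m$. The net and (8) give
$$\operatorname{err}_S(f)\le\rho/m+m^{-2}\le2m^{-2}\rho^{-1/2}\le2m^{-\alpha}\rho^{-1/2}.$$

Since $\rho\ge|\nabla F(x)+\theta|$, both cases yield
$$E\operatorname{err}_S(f)\le Cm^{-\alpha}\operatorname{dist}\big(-\theta,\nabla F(\Gamma)\big)^{-1/2}.$$
If $\nabla f(x)=0$, the right side is infinite and the bound is trivial.

The set $\nabla F(\Gamma)$ is a curve of length at most $L$. By (4), its $r$-neighborhood has volume at most $Cr^{d-1}\le Cr$ for $r\le1$. Summing over dyadic $r$ shows that the last factor has integral at most $C$ over $|\theta|\le\frac12$. ∎

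*Proof of Theorem 2.* Take $S$ from Lemma 4, independent of $G$. The fields $\omega G$ and $G$ have the same sign. For fixed $F$ and $\theta$, write $f=F+\langle\theta,\cdot\rangle$. The numbers $b$ with
$$\min_\Gamma(f+b)\le0<\min_S(f+b)$$
form an interval of length $\operatorname{err}_S(f)$. The density of $(\eta_0,\eta)$ at $(b,\theta)$ is at most
$$\sum_{j\ge1}e^{-(j-1)^2/2}\,\mathbf 1\{|(b,\theta)|\le j\}.\tag{9}$$
Condition on $F$ and apply Lemma 4 to the $j$-th term with $u=j+\|F\|$. This gives
$$E\,\Delta(S)\le Cm^{-\alpha}\sum_{j\ge1}e^{-(j-1)^2/2}E(j+\|F\|)^{d+1}\le C\,E(1+\|F\|)^{d+1}\,m^{-\alpha}.$$
Some realization of $S$ satisfies this bound, and it has at most $C_1m$ points for a constant $C_1$. Replacing $m$ by $\lfloor m/C_1\rfloor$ proves the theorem for $m\ge C_1$. For smaller $m$ use $\Delta\le1$. ∎

Theorem 3 and Corollary 1 now follow from Theorem 1 with $p=\alpha$.

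### A.5 Proof of Remark 1

Let $\lambda=0$, so that $g(y_i)=\zeta_i$ almost surely. By Theorem 1, it suffices to find designs with $O(m)$ points and path error $O(m^{-\alpha})$. If some $y_i\in\Gamma$ has $\zeta_i\le0$, the design $\{y_i\}$ has path error zero. So assume that $\zeta_i>0$ whenever $y_i\in\Gamma$. Constants may now depend on the posterior and the path.

The kernel $\Sigma$ reproduces the subspace of $\mathcal H$ of functions that vanish at all $y_i$. By (5), $\mathcal H$ contains $\psi$ times any polynomial. The subspace therefore contains
$$\omega(x)=c\,\psi(x)\prod_i|x-y_i|^2$$
and the products of $\omega$ with the coordinate functions. Each function $\varphi$ in the subspace satisfies $\|\varphi\|_{\mathcal H}^2\,\Sigma\succeq\varphi(x)\varphi(y)$. For small $c$ we thus have $\Sigma\succeq\omega(x)\omega(y)(1+\langle x,y\rangle)$.

As in A.1, it follows that $g=g_0+\omega\ell$ in distribution, where $\ell=\eta_0+\langle\eta,\cdot\rangle$. The Gaussian field $g_0$ is smooth and independent of $\ell$, its norm $\|g_0\|$ has all moments, and $g_0(y_i)=\zeta_i$.

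Fix a smooth function $\chi$ on $[0,\infty)$ with $\frac12\le\chi\le1$ on $[0,1]$ and $\chi(s)=s$ for $s\ge1$. Condition on $g_0$ and consider the $j$-th term of (9). Put
$$u=j+\|g_0\|,\qquad\tau=c_0u^{-2},\qquad\omega_u=\tau\chi(\omega/\tau),\qquad F_u=g_0/\omega_u ,$$
where $c_0$ is a small constant.

If $x\in\Gamma$ and $\omega(x)\ge\tau$, then $\omega_u(x)=\omega(x)$. If $x\in\Gamma$ and $\omega(x)<\tau$, then $x$ is within $C\sqrt\tau$ of an input $y_i$, and for small $c_0$ this input lies on $\Gamma$. At such a point, for $|(\eta_0,\eta)|\le j$,
$$g_0(x)\ge\zeta_i-C\sqrt{c_0},\qquad|\omega(x)\ell(x)|\le Cc_0,\qquad|\omega_u(x)\ell(x)|\le Cc_0 .$$
So for small $c_0$, both $g_0+\omega\ell$ and $g_0+\omega_u\ell$ are positive there. Hence $g$ and $F_u+\ell$ have the same sign on all of $\Gamma$ whenever $|(\eta_0,\eta)|\le j$.

The function $F_u$ does not depend on $\ell$. From $\omega_u\ge\tau/2$, $|\nabla\omega_u|\le C$ and $\|\nabla^2\omega_u\|_{\rm op}\le C/\tau$ we get $\|F_u\|\le Cu\tau^{-3}\le Cu^7$. Applying Lemma 4 to $F_u$ with radius $Cu^7$ gives
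$$E\,\Delta(S)\le Cm^{-\alpha}\sum_{j\ge1}e^{-(j-1)^2/2}E(j+\|g_0\|)^{7(d+1)}=O(m^{-\alpha}).\qquad∎$$

### A.6 Proof of Theorem 4

**Preliminaries.** The paths below have length at most $C_d$ and lie in the ball of radius $C_d$ around $0$, where $C_d$ depends only on $d$. Choose $a\in(0,1]$ so that dilation by $a$ maps this ball into $X$ and makes the lengths at most $L$. It suffices to study the undilated paths under the field $\tilde G(x)=G(ax)$.

Fix $H$ with $P(\|F\|\le H)\ge\frac12$. For $|x|\le C_d$, $\delta\in(0,1]$ and a Borel set $B\subset\mathbb R^d$, define
$$\mathcal A(x,B,\delta)=\{\|F\|\le H,\ \ -\delta\le\tilde G(x)\le0,\ \ \nabla\tilde G(x)\in B\}.$$
Given $F$, the vector $(\tilde G(x),\nabla\tilde G(x))$ is an affine image of $(\eta_0,\eta)$ with determinant $a^d$. Its density is bounded below on bounded sets, uniformly over such $x$ and over $\|F\|\le H$. So for sets $B$ inside a fixed bounded set,
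$$P\big(\mathcal A(x,B,\delta)\big)\ge c\,\delta\operatorname{vol}(B).\tag{10}$$
On this event, Taylor's formula gives
$$\tilde G(y)\ge\Psi(y):=-\delta+\langle\nabla\tilde G(x),y-x\rangle-\tfrac H2|y-x|^2 .\tag{11}$$
The function $\Psi$ is concave. If it is positive at both ends of a segment, then $\tilde G>0$ on the whole segment.

**Part (a): the path.** For an integer $q\ge2$ put $\delta=q^{-2^{d-1}}$. By (3), the numbers
$$N_k=s_{k-1}/s_k=s_k/\delta=q^{2^{d-1-k}},\qquad k=1,\dots,d-1,$$
are integers with $N_1\cdots N_k=1/s_k$. For integer vectors $\mathbf j$ with $0\le j_k<N_k$, define
$$x_{\mathbf j}=\big(s_1j_1,\dots,s_{d-1}j_{d-1},\ \delta|\mathbf j|^2\big)\in\mathbb R^d .$$
There are $M=\delta^{-\gamma}=q^{2^{d-1}-1}$ such points. Since $\delta(i_k+j_k)\le2s_k$ and $s_k^2\le\delta$,
$$|x_{\mathbf j}-x_{\mathbf i}|\le3\sum_ks_k|j_k-i_k|,\qquad|x_{\mathbf j}-x_{\mathbf i}|^2\le9d\,\delta\,|\mathbf j-\mathbf i|^2 .\tag{12}$$

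Join the points by segments in lexicographic order. A step that raises $j_k$ and resets the later coordinates has length at most
$$3\Big(s_k+\sum_{l>k}s_lN_l\Big)=3\Big(s_k+\sum_{l>k}s_{l-1}\Big)\le3ds_k.$$
There are fewer than $N_1\cdots N_k=1/s_k$ such steps. The polygon therefore has length at most $3d^2$.

**Part (a): one event for each vertex.** For $\mathbf u\in\mathbb R^{d-1}$ put
$$v_{\mathbf u}=(-2u_1/N_1,\dots,-2u_{d-1}/N_{d-1},\,1).$$
Then $\langle v_{\mathbf u},x_{\mathbf j}\rangle=\delta(|\mathbf j|^2-2\langle\mathbf u,\mathbf j\rangle)$. Integer vectors satisfy $|\cdot|_1\le|\cdot|^2$. So for $|\mathbf u-\mathbf i|_\infty\le\frac14$,
$$\langle v_{\mathbf u},x_{\mathbf j}-x_{\mathbf i}\rangle=\delta\big(|\mathbf j-\mathbf i|^2-2\langle\mathbf u-\mathbf i,\mathbf j-\mathbf i\rangle\big)\ge\tfrac\delta2|\mathbf j-\mathbf i|^2 .\tag{13}$$

Fix $r_0\ge9dH+4$ and define
$$B_{\mathbf i}=\{rv_{\mathbf u}:\ r_0\le r\le2r_0,\ |\mathbf u-\mathbf i|_\infty\le\tfrac14\},\qquad\mathcal A_{\mathbf i}=\mathcal A(x_{\mathbf i},B_{\mathbf i},\delta).$$
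The sets $B_{\mathbf i}$ lie in the ball of radius $4r_0\sqrt d$, and
$$\operatorname{vol}(B_{\mathbf i})=\int_{r_0}^{2r_0}\prod_k\frac r{N_k}\,dr\ge\frac1M.$$
By (10), $P(\mathcal A_{\mathbf i})\ge c\delta/M=cM^{-1-\alpha}$.

On $\mathcal A_{\mathbf i}$, the bounds (11)–(13) give, for every $\mathbf j\ne\mathbf i$,
$$\Psi(x_{\mathbf j})\ge-\delta+\tfrac12(r_0-9dH)\,\delta\,|\mathbf j-\mathbf i|^2>0 .$$
So on this event $x_{\mathbf i}$ is the only unsafe vertex, and every edge not incident to it is safe. In particular, the events $\mathcal A_{\mathbf i}$ are disjoint.

**Part (a): counting.** Let $|S|\le m$ and $M\ge3m$. Assign to each point of $S$ one edge that contains it. At least $M-2m\ge m$ vertices are incident to no assigned edge. For each such vertex, $\mathcal A_{\mathbf i}$ implies $\tilde G(x_{\mathbf i})\le0<\min_S\tilde G$. Hence
$$R(S)\ge cM^{-1-\alpha},\qquad\Delta(S)\ge c\,mM^{-1-\alpha}.\tag{14}$$
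The smallest $q\ge2$ with $M\ge3m$ has $M\le Cm$. This proves (a).

**Part (b): the path.** For $l\ge1$ let $\rho_l=4^{-l}$. Let $q_l$ be a large multiple of $4^l$, with associated $\delta_l$ and $M_l$. We require $\sqrt{\delta_l}\le c_1\rho_l^2$, where $c_1\le1$ is a small constant depending only on $d$.

From the construction with $q=q_l$, keep the set $V_l$ of vertices whose first coordinate lies in $[\rho_l,2\rho_l)$. Then $|V_l|=\rho_lM_l$. By the count above, the lexicographic polygon through $V_l$ has length at most $3d^2\rho_l$. A point $x\in V_l$ with first coordinate $t$ satisfies
$$|x-(t,0,\dots,0,t^2)|\le2d\sqrt{\delta_l},\tag{15}$$
because $s_kj_k$ and $\delta_lj_k^2$ are at most $s_{k-1}\le\sqrt{\delta_l}$ for $k\ge2$. In particular $|x|\le C\rho_l$. Join the polygons through $V_1,V_2,\dots$ by segments, and add the limit point $0$. The total length is bounded in terms of $d$.

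This curve has a continuously differentiable parametrization. Let $e_1,e_2,\dots$ be its edge lengths. Traverse edge $i$ in time $e_i/(\sum_{j\ge i}e_j)^{1/2}$, with the profile $s\mapsto3s^2-2s^3$. These times are summable. The velocity vanishes at every vertex and tends to zero at the terminal point.

**Part (b): the pieces do not interfere.** Let $x=x_{\mathbf i}\in V_l$ and $x'\in V_{l'}$ with $l'\ne l$. Denote their first coordinates by $t$ and $t'$, and put $\rho=\max(\rho_l,\rho_{l'})$. Then $|t-t'|\ge\rho/2$ and $|x-x'|\le C\rho$.

For $|\mathbf u-\mathbf i|_\infty\le\frac14$ we have $|u_1/N_1-t|\le\sqrt{\delta_l}$ and $|v_{\mathbf u}|\le2\sqrt d$. With (15), and for $c_1$ small, this gives
$$\langle v_{\mathbf u},x'-x\rangle\ge(t'-t)^2-C\big(\sqrt{\delta_l}+\sqrt{\delta_{l'}}\big)\ge\rho^2/8 .$$
On $\mathcal A_{\mathbf i}$ we therefore have $\Psi(x')\ge(r_0/8-1-CH)\rho^2$. This is positive once $r_0$ is large in terms of $d$ and $H$. Letting $l'\to\infty$ gives $\Psi(0)>0$ as well. So again $x_{\mathbf i}$ is the only unsafe vertex, and all unsafe points of the path lie on edges incident to it.

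Now put $m=\lfloor\rho_lM_l/3\rfloor$, which is at least $1$ for large $q_l$. The counting argument, applied to the vertices in $V_l$, gives (14) with $M=M_l\le6m/\rho_l$. Thus every design with $|S|\le m$ has
$$R(S)\ge c\rho_l^{1+\alpha}m^{-1-\alpha},\qquad\Delta(S)\ge c\rho_l^{1+\alpha}m^{-\alpha},$$
where $c$ depends neither on $l$ nor on the sequence $(q_l)$. Choose each $q_l$ so large that $m\ge l$ and $\phi_m\le c\rho_l^{1+\alpha}$. This proves (b). ∎

### A.7 Proof of Theorem 5

(a) Let $S$ be the image under $h$ of the end points, the break points, and an equidistant grid with $j$ intervals. Put $f=F+\langle\eta,\cdot\rangle$. If $f\circ h$ is minimal at an end point or a break point, then $\operatorname{err}_S(f)=0$. Otherwise its derivative vanishes at a minimizer, and the same piece contains a design point within parameter distance $|T|/j$. In both cases
$$\operatorname{err}_S(f)\le C(\|F\|+|\eta|)\,j^{-2},$$
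where $C$ depends on $h$.

The variable $\eta_0$ is independent of $f$ and has density at most $1$. So $\Delta(S)\le E\operatorname{err}_S(f)=O(j^{-2})$. Since $|S|\le j+O(1)$, Theorem 1 applies with $p=2$.

(b) In the dilated coordinates of A.6, take $h(t)=(|t|,t,0,\dots,0)$ for $t\in[-\frac12,\frac12]$. For even $m$, all $m$ equidistant parameters satisfy $|t|>1/(2m)$. Let $B$ be the unit ball around $(H+3,0,\dots,0)$, and let $\delta=1/(2m)$.

On $\mathcal A(0,B,\delta)$ the corner $h(0)$ is unsafe. At every design point, (11) gives
$$\tilde G(h(t))\ge-\delta+(H+3-\sqrt2)|t|-Ht^2\ge|t|-\delta>0 .$$
By (10), the remaining risk is at least $c/m$. ∎
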